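\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Grad}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

\title{\Large\bf Landscape analysis for affine target functions: \\ log-concave inputs, arbitrary leak, and higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

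\begin{document}

\maketitle

\begin{abstract}
We study the true loss of networks with one hidden layer of arbitrary width, ReLU or leaky ReLU activation, and an affine target function.
For scalar input, we classify all critical points for every log-concave input distribution and every leak parameter in $[0,1)$, and we compute the Morse index of the non-constant saddle points in the coordinates of their active neurons.
Cheridito, Jentzen, and Rossmannek obtained a classification for the uniform distribution and small leak parameters; we confirm their conjecture that the smallness is unnecessary.
For Gaussian input of any dimension, we deduce that every local minimum is global.
In contrast, for the uniform distribution on a high-dimensional cross-polytope, we prove that there are non-global local minima without dead neurons, for ReLU and for every leaky ReLU.
The same happens in dimension one if log-concavity is dropped.
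\end{abstract}


\section{Introduction}

The possible limits of gradient-based training are the critical points of the loss function.
One would therefore like to know where these points lie and which of them are local minima.
For the true loss of ReLU networks, the answer is in general unfavorable.
Non-global local minima occur for Gaussian input even if the target function is itself a small network (see \cite{SS18}), and they can have uncountably many different realizations (see \cite{IJKR22}).
On a compact domain and for width at least two, they exist for every target function that is not affine (see \cite{CK24}).
At the other extreme, constant target functions admit no critical points besides global minima (see \cite{CJRR22}).
This singles out affine target functions as the borderline case.

Cheridito, Jentzen, and Rossmannek \cite{CJR22} settled this case for an input that is uniformly distributed on an interval.
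Their main theorem \cite[Theorem 2.4]{CJR22} lists all critical points of shallow ReLU networks and shows that non-global local minima consist of dead neurons.
For leaky ReLU, they proved that there are no non-global local minima if the leak parameter is below a threshold depending on the width, and they conjectured that the threshold can be removed; see \cite[Theorem 3.5 and Remark 3.6]{CJR22}.
The classification underlies the convergence results in \cite{CJR24,JR21}, and a counterpart for the cubic activation was recently found in \cite{IMS26}.
All these results on affine target functions assume scalar, uniformly distributed input.
In higher dimensions, Tinaz, Xie, and Soltanolkotabi \cite{TXS26} determined the critical points for Gaussian input and two ReLU neurons without biases whose outer weights have opposite signs.
Also for Gaussian input and without biases, Zimmermann, Grillo, Balakin, and Loho \cite{ZGBL26} showed that local minima with non-negative outer weights use only directions on which the target network depends.
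Their result on the absence of non-global local minima requires a skip connection and sign conditions on the outer weights.

We ask how far the principle that only dead neurons create non-global local minima extends.
There is no restriction on the width or on the signs of the weights, and the leak parameter is any number in $[0,1)$.

Our first result is a complete classification of the critical points for every log-concave distribution on the real line, with bounded or unbounded support.
The breakpoints of a critical point are no longer explicit.
We show that they form the unique minimizer of a function of the variances of the cells between them.
Every critical point with non-constant realization and positive loss is a strict saddle point, and its number of unstable directions can be read off from the signs of its weights.
The uniform distribution gives back \cite[Theorem 2.4]{CJR22} and proves the conjecture mentioned above.
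Our second result is that, for Gaussian input of any dimension, all local minima are global.

These two results suggest that the principle holds for all log-concave distributions in all dimensions.
Our third result disproves this.
For the uniform distribution on the unit ball of the $1$-norm in high dimension, there is a non-global local minimum in which no neuron is dead.
In particular, a leak does not always remove non-global local minima for affine target functions.
We also show that log-concavity cannot be dropped in dimension one.
We do not classify saddle points in higher dimensions, and we do not decide what happens for the uniform distribution on a cube.

Two ingredients come from earlier work.
That the error of a critical point oscillates from cell to cell was observed in \cite{CJR22}.
Log-concavity as a condition for the uniqueness of a stationary partition is classical in scalar quantization (see \cite{Fle64,Tru82,Kie83}), and so is the route through a diagonally dominant tridiagonal Hessian (see \cite{LP96}).
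Our function of the partition differs from the quantization error and requires its own inequality.
Moreover, its minima correspond to saddle points of the loss.

Section~\ref{sec:scalar} contains the classification for scalar input, Theorem~\ref{thm:main}, and its proof.
Section~\ref{sec:gauss} passes to Gaussian input in Theorem~\ref{thm:gauss}.
Section~\ref{sec:counter} presents the two counterexamples, Proposition~\ref{prop:counter} and Theorem~\ref{thm:counter}.


\section{Classification for log-concave input distributions}
\label{sec:scalar}

\subsection{Notation and problem description}
\label{sec:notation}

Let $d,N\in\N$ and $\gamma\in[0,1)$.
The activation is $\sigma(z)=\max\{z,\gamma z\}$, so $\gamma=0$ gives the ReLU.
We set $\sigma'(z)=1$ for $z\ge0$ and $\sigma'(z)=\gamma$ for $z<0$.
A network is a tuple $\phi=(w,b,v,c)$ with $w\in(\R^d)^N$, $b,v\in\R^N$, and $c\in\R$.
Its $j^{th}$ neuron is $(w_j,b_j,v_j)$, and its realization is
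\[
 f_\phi(x)=c+\sum_{j=1}^N v_j\sigma(z_j(x)),\qquad z_j(x)=w_j\cdot x+b_j .
\]
The target function is $\ell(x)=\alpha\cdot x+\beta$ with $\alpha\ne0$.

Throughout, $\mu$ is a probability measure on $\R^d$ with finite second moments and with a density $\rho$ that is positive and continuous on an open convex set $\Omega$ and zero elsewhere.
We call $\mu$ log-concave if $\log\rho$ is concave on $\Omega$.
Up to a null set, every log-concave probability density is of this form; it is bounded and decays at least exponentially.
Log-concavity is assumed only where stated.
With the norm and inner product of $L^2(\mu)$, the loss is
\[
 \Loss(\phi)=\|r\|^2,\qquad r=f_\phi-\ell .
\]
The generalized gradient $\Grad(\phi)$ has the components
\begin{equation}
\label{eq:grad}
\begin{aligned}
 \Grad_{w_j}&=2v_j\int x\,\sigma'(z_j)\,r\,d\mu, &\qquad \Grad_{v_j}&=2\int\sigma(z_j)\,r\,d\mu,\\
 \Grad_{b_j}&=2v_j\int \sigma'(z_j)\,r\,d\mu, & \Grad_{c}&=2\int r\,d\mu .
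\end{aligned}
\end{equation}

\begin{definition}
A network $\phi$ is a critical point if $\Grad(\phi)=0$.
A saddle point is a critical point that is neither a local minimum nor a local maximum, where local extrema need not be strict.
\end{definition}

In the setting of \cite{CJR22}, this agrees with the definition used there.
Lemma~\ref{lem:diff} will show that it also agrees with the classical one.


\subsection{Hidden neurons, patterns, and balanced partitions}

\begin{definition}
The $j^{th}$ neuron is called
\begin{itemize}\itemsep=0em
\item kinked if $z_j$ takes both positive and negative values on $\Omega$,
\item dead if $\gamma=0$ and $z_j<0$ on $\Omega$,
\item idle if $w_j=0$ and $v_j=0$.
\end{itemize}
If $d=1$, then the breakpoint of a neuron with $w_j\neq0$ is $t_j=-b_j/w_j$, and a neuron is called trapped if it is dead and has a neighborhood in $\R^3$ in which every neuron $(w',b',v')$ is dead or satisfies $\alpha v'w'\le0$.
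\end{definition}

In the language of \cite{CJR22}, kinked means type-2-active, and the dead neurons are the inactive and semi-inactive ReLU neurons.
Dead and idle neurons contribute nothing to the realization on $\Omega$.

For the rest of Section~\ref{sec:scalar}, except in Lemma~\ref{lem:diff}, let $d=1$ and $\Omega=(T_0,T_1)$ with $-\infty\le T_0<T_1\le\infty$.
Trapped neurons are easy to list.
A dead neuron with $w_j\ne0$ is trapped exactly if $t_j\notin\{T_0,T_1\}$ or $\alpha v_jw_j<0$.
A dead neuron with $w_j=0$ is always trapped if $\Omega$ is bounded, and it is never trapped if $\Omega=\R$.
If only $T_1$ is infinite, it is trapped exactly if $\alpha v_j<0$, and if only $T_0$ is infinite, exactly if $\alpha v_j>0$.
In particular, there are no trapped neurons if $\gamma>0$ or $\Omega=\R$.

The next notion records the orientations of the kinked neurons.
Put $y(1)=1$ and $y(-1)=-\gamma$.

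\begin{definition}
A pattern of length $n\in\N$ is an alternating sequence $s_1,\dots,s_n\in\{-1,1\}$.
We associate to it the numbers
\[
 y_0=0,\qquad y_i=y(s_i)\quad(1\le i\le n),\qquad y_{n+1}=1-\gamma,\qquad e_i=y_i-y_{i+1}\quad(0\le i\le n),
\]
and we call it admissible if no $e_i$ is zero.
\end{definition}

For $\gamma>0$, both patterns of each length are admissible.
For $\gamma=0$, a pattern is admissible exactly if $n$ is even and $s_1=1$.
Every admissible pattern satisfies $\sign(e_i)=s_i=-\sign(e_{i-1})$ for $1\le i\le n$.

Given an admissible pattern and a partition $T_0=q_0<q_1<\dots<q_{n+1}=T_1$, we write
\[
 C_i=(q_i,q_{i+1}),\quad M_i=\mu(C_i),\quad m_i=\frac1{M_i}\int_{C_i}x\,d\mu,\quad S_i=\int_{C_i}(x-m_i)^2d\mu,\quad \Phi=\sum_{i=0}^n\frac{e_i^2}{S_i}.
\]

\begin{definition}
The partition is balanced for the pattern if the function given by
\[
 R(x)=\frac{e_i}{S_i}(x-m_i),\qquad x\in C_i,\quad 0\le i\le n,
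\]
extends continuously to $\Omega$.
\end{definition}


\subsection{Classification of the critical points}

\begin{theorem}
\label{thm:main}
Let $d=1$, $N\in\N$, $\gamma\in[0,1)$, and let $\mu$ be log-concave.
Then the following hold:
\begin{enumerate}[\rm (I)]\itemsep=0em

\item\label{it:basic} The infimum of $\Loss$ is zero, and $\Loss$ has no local maxima.
Every local minimum is a critical point, and $\Loss$ is differentiable with vanishing gradient at every critical point.

\item\label{it:unique} Every admissible pattern has exactly one balanced partition, namely the unique minimizer of $\Phi$.

\item\label{it:crit} A network $\phi$ is a critical point with $\Loss(\phi)>0$ if and only if one of the following holds:
\begin{enumerate}[\rm (a)]\itemsep=0em
\item All neurons are dead or idle, and $c=\int\ell\,d\mu$.
\item There is an admissible pattern of length $n\le N$ with a balanced partition such that every neuron is dead, is idle, or belongs to one of the sets
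\[
 K_i=\{j\colon \sign(w_j)=s_i,\ t_j=q_i\},\qquad 1\le i\le n,
\]
and such that
\begin{equation}
\label{eq:weights}
 \sum_{j\in K_i}v_jw_j=\frac{\alpha}{\Phi}\Big(\frac{|e_{i-1}|}{S_{i-1}}+\frac{|e_i|}{S_i}\Big)\quad(1\le i\le n),\qquad
 c=\frac1\Phi\sum_{i=0}^n\frac{e_i^2}{S_i}\,\ell(m_i).
\end{equation}
\end{enumerate}

\item\label{it:real} In case {\rm(a)}, $f_\phi=c$ on $\Omega$.
In case {\rm(b)},
\[
 f_\phi=\ell+\frac{(1-\gamma)\alpha}{\Phi}R\quad\text{on }\Omega,\qquad \Loss(\phi)=\frac{(1-\gamma)^2\alpha^2}{\Phi}.
\]

\item\label{it:min} A network is a non-global local minimum if and only if all its neurons are trapped and $c=\int\ell\,d\mu$.
All other critical points with positive loss are saddle points.
In particular, every local minimum is global if $\gamma>0$ or $\Omega=\R$.

\item\label{it:index} In case {\rm(b)}, $\Loss$ is twice continuously differentiable near $\phi$ as a function of $c$ and the kinked neurons.
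The number of negative eigenvalues of its Hessian in these coordinates equals the number of kinked neurons with $\alpha v_jw_j>0$, which is at least $n$.
\end{enumerate}
\end{theorem}

Thus the number of realizations of critical points with positive loss does not depend on $\mu$.
It is $\lfloor N/2\rfloor+1$ for ReLU and $2N+1$ for leaky ReLU.
Specializing to the uniform distribution answers the question in \cite[Remark 3.6]{CJR22}.

\begin{corollary}
The classification for leaky ReLU in \cite[Theorem 3.5]{CJR22} holds for all $\gamma\in(0,1)$.
\end{corollary}

\begin{proof}
After an affine change of the input, $\mu$ is uniform on $(0,1)$.
Then $M_i$ is the length of $C_i$ and $S_i=M_i^3/12$, so a partition is balanced exactly if $|e_i|/M_i^2$ does not depend on $i$.
With $\delta=\sum_i|e_i|^{1/2}$, this gives $M_i=|e_i|^{1/2}/\delta$ and $\Phi=12\delta^4$.
Now \eqref{eq:weights} reads
\[
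 \sum_{j\in K_i}v_jw_j=\frac\alpha\delta\big(|e_{i-1}|^{-1/2}+|e_i|^{-1/2}\big),\qquad c=\ell(1/2).
\]
Since $|e_0|=\gamma^{(1-s_1)/2}$, $|e_n|=\gamma^{(1+s_n)/2}$, and $|e_i|=1+\gamma$ otherwise, these are the formulas in \cite{CJR22}.
\end{proof}


\subsection{Ingredients for the proof}
\label{sec:ingredients}

We will express the equation $\Grad(\phi)=0$ through a second antiderivative of $r\rho$.
This function oscillates between two levels, which it attains precisely at the breakpoints, and this forces the partition to be balanced.
The uniqueness of the partition and the instability of the critical point then both follow from one inequality between two matrices, which we now introduce.

Fix an admissible pattern and a balanced partition.
For $1\le i\le n$, abbreviate $\rho_i=\rho(q_i)$ and $R_i=R(q_i)\neq0$.
The slope of $R$ jumps at $q_i$ by
\begin{equation}
\label{eq:kappa}
 \kappa_i=\frac{e_i}{S_i}-\frac{e_{i-1}}{S_{i-1}}=s_i\Big(\frac{|e_{i-1}|}{S_{i-1}}+\frac{|e_i|}{S_i}\Big).
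\end{equation}
Let $D$ be the diagonal matrix with entries
\begin{equation}
\label{eq:D}
 D_i=-\rho_iR_i\kappa_i=\rho_iR_i^2\Big(\frac1{q_i-m_{i-1}}+\frac1{m_i-q_i}\Big)>0 .
\end{equation}
Let $\mathcal P\subseteq L^2(\mu)$ be the space of functions that are affine on each cell, with jumps allowed.
On $\mathcal P$, consider the linearly independent functionals
\[
 \Lambda_i(u)=\rho_iR_i\,\big(u(q_i+)-u(q_i-)\big),\qquad 1\le i\le n .
\]
Let $\Gamma$ be the Gram matrix of their Riesz representatives, which is positive definite.
The affine functions in $L^2(C_i,\mu)$ have the reproducing kernel
\[
 G_i(x,x')=\frac1{M_i}+\frac{(x-m_i)(x'-m_i)}{S_i}.
\]
Hence $\Gamma$ is tridiagonal with
\begin{equation}
\label{eq:Gamma}
 \Gamma_{ii}=\rho_i^2R_i^2\big(G_{i-1}(q_i,q_i)+G_i(q_i,q_i)\big),\qquad
 \Gamma_{i,i+1}=-\rho_i\rho_{i+1}R_iR_{i+1}G_i(q_i,q_{i+1}).
\end{equation}
Log-concavity serves only to prove that $\Gamma-D$ is positive definite.


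\subsection{Differentiability at critical points}

The first lemma holds in every dimension.
We write $g=\int x\,r\,d\mu\in\R^d$.

\begin{lemma}
\label{lem:diff}
The infimum of $\Loss$ is zero, and there are no local maxima.
A network is a critical point if and only if $\Loss$ is differentiable there with vanishing gradient.
Every local minimum is a critical point, and every critical point satisfies $\Loss(\phi)=-\alpha\cdot g$.
\end{lemma}

\begin{proof}
For every $w'\in\R^d$, dominated convergence gives
\begin{equation}
\label{eq:limit}
 \sigma(w'\cdot x+b')-b'\to w'\cdot x\quad\text{in }L^2(\mu)\text{ as }b'\to\infty .
\end{equation}
Taking $w'=\alpha$ shows $\inf\Loss=0$.
As noted in \cite{CJR22}, strict convexity in $c$ excludes local maxima.

The loss is a polynomial in $(v,c)$ with partial derivatives $\Grad_{v_j}$ and $\Grad_c$.
If these vanish, then $r$ is orthogonal to $1$ and $f_\phi$, so $\Loss(\phi)=-\ip r\ell=-\alpha\cdot g$.
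This applies to critical points, to points with vanishing gradient, and to local minima.

The map $(w_j,b_j,v_j)\mapsto v_j\sigma(z_j)\in L^2(\mu)$ is differentiable where $(w_j,b_j)\ne0$, by dominated convergence and because $z_j\ne0$ almost everywhere.
At the origin, it vanishes to second order.
So, unless some neuron satisfies $(w_j,b_j)=0\ne v_j$, the loss is differentiable at $\phi$ with gradient $\Grad(\phi)$, and the remaining claims follow.

Suppose there is such a neuron.
If $\Grad(\phi)=0$, then $v_jg=0$.
If $\phi$ is a local minimum or a point with vanishing gradient, then the one-sided directional derivatives in $(w_j,b_j)$ are non-negative, that is, $v_j\ip{r}{\sigma(w'\cdot x+b')}\ge0$ for all $(w',b')$.
By $\ip r1=0$ and \eqref{eq:limit}, this yields $v_jw'\cdot g\ge0$ for all $w'$.
In all three cases, $g=0$ and therefore $\Loss(\phi)=0$.
But then $\Grad(\phi)=0$ and $\Loss(\psi)=\|f_\psi-f_\phi\|^2=O(|\psi-\phi|^2)$, so the claims hold as well.
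\end{proof}


\subsection{The form of the critical points}

For a network with $\ip r1=0$, define
\[
 W(t)=\int\max\{t-x,0\}\,r(x)\,\mu(dx),\qquad t\in\Omega .
\]
Then $W'(t)=\int_{T_0}^tr\,d\mu$ and $W''=r\rho$.
By dominated convergence, $W$ and $W'$ have the boundary limits $W(T_0)=0$, $W(T_1)=-g$, and $W'(T_0)=W'(T_1)=0$.
Put $\lambda=-g/(1-\gamma)$.
The identities
\[
 \sigma(x-t)=(x-t)+(1-\gamma)\max\{t-x,0\},\qquad \sigma(t-x)=\gamma(t-x)+(1-\gamma)\max\{t-x,0\}
\]
imply, for $s\in\{-1,1\}$ and $t\in\Omega$,
\begin{equation}
\label{eq:W}
 \ip{r}{\sigma(s(\cdot-t))}=(1-\gamma)\big(W(t)-\lambda y(s)\big),\qquad
 \ip{r}{\sigma'(s(\cdot-t))}=-s(1-\gamma)W'(t).
\end{equation}
Moreover, $w_j\Grad_{w_j}+b_j\Grad_{b_j}=v_j\Grad_{v_j}$.
Thus the three components of $\Grad$ belonging to a kinked neuron vanish if and only if
\begin{equation}
\label{eq:kinked}
 W(t_j)=\lambda\,y(\sign w_j)\qquad\text{and}\qquad v_jW'(t_j)=0 .
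\end{equation}

\begin{lemma}
\label{lem:form}
Items \eqref{it:crit} and \eqref{it:real} of Theorem~\ref{thm:main} hold, even without log-concavity.
\end{lemma}

\begin{proof}
We start with an algebraic observation.
Fix an admissible pattern and a partition.
If $f$ agrees on each $C_i$ with an affine function $f_i\colon\R\to\R$, set $\Sigma f=\sum_ie_if_i$.
Since $\sum_{k<i}e_k=-y_i$ and $\sum_{k\ge i}e_k=y_i-(1-\gamma)$, we have
\begin{equation}
\label{eq:Sigma}
 \Sigma f=-(1-\gamma)f\ \text{ for affine }f,\qquad \Sigma\,\sigma(s_i(\cdot-q_i))=0\ \text{ for }1\le i\le n .
\end{equation}
Suppose that the partition is balanced and that every neuron of $\phi$ is dead, idle, or in some $K_i$.
By \eqref{eq:Sigma}, two continuous functions that are affine on each cell coincide if and only if they have the same jumps in slope and the same image under $\Sigma$.
The slope of $f_\phi$ jumps at $q_i$ by $(1-\gamma)s_i\sum_{j\in K_i}v_jw_j$, and, for $\lambda'\in\R$,
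\[
 \Sigma f_\phi=-(1-\gamma)c,\qquad \Sigma(\ell+\lambda'R)=-(1-\gamma)\ell+\lambda'\sum_{i=0}^n\frac{e_i^2}{S_i}(x-m_i).
\]
Comparing coefficients and using \eqref{eq:kappa}, we obtain
\begin{equation}
\label{eq:equiv}
 f_\phi=\ell+\lambda'R\text{ on }\Omega\quad\iff\quad \lambda'=\frac{(1-\gamma)\alpha}{\Phi}\text{ and \eqref{eq:weights} holds.}
\end{equation}

Now let $\phi$ be a critical point with positive loss.
Then $g\ne0$ by Lemma~\ref{lem:diff}, so $\lambda\ne0$.
If a neuron is neither kinked nor dead, then $\sigma'(z_j)$ is a positive constant on $\Omega$, and \eqref{eq:grad} gives $v_jg=0=w_jg$.
Such a neuron is therefore idle.

Let $q_1<\dots<q_n$, $n\ge0$, be the distinct breakpoints of the kinked neurons with $v_j\ne0$.
By \eqref{eq:kinked}, $W'$ vanishes at $q_0,\dots,q_{n+1}$.
So $r$ has integral zero over each cell, which means $r=A_i(x-m_i)$ on $C_i$ for some $A_i\in\R$.
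Continuity of $r$ gives $A_{i-1}(q_i-m_{i-1})=A_i(q_i-m_i)$.
As $r\ne0$, no $A_i$ is zero.
On $C_i$, the function $W'$ is strictly monotone on either side of $m_i$ and vanishes at both ends.
Hence $W$ is strictly monotone on $C_i$, and
\begin{equation}
\label{eq:increment}
 W(q_i)-W(q_{i+1})=\int_{C_i}x\,r\,d\mu=A_iS_i\ne0 .
\end{equation}
By \eqref{eq:kinked}, all kinked neurons with breakpoint $q_i$ have the same sign $s_i$ of $w_j$, and $W(q_i)=\lambda y(s_i)$.
Also, $W(q_0)=0$ and $W(q_{n+1})=\lambda(1-\gamma)$.
Strict monotonicity now yields $-\gamma<W/\lambda<1$ in every cell.
By \eqref{eq:kinked} again, no kinked neuron has its breakpoint in a cell, even if $v_j=0$.
If $n=0$, we are in case (a).
If $n\ge1$, then \eqref{eq:increment} shows that $s_1,\dots,s_n$ is an admissible pattern and that $A_iS_i=\lambda e_i$.
Thus $r=\lambda R$, the partition is balanced, and \eqref{eq:equiv} gives (b).

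Conversely, if $\ip r1=0$, then the components of $\Grad$ belonging to dead and idle neurons vanish.
This settles case (a).
In case (b), \eqref{eq:equiv} gives $r=\lambda'R$ with $\lambda'=(1-\gamma)\alpha/\Phi$.
Then $\int_{C_i}r\,d\mu=0$ and $\int_{C_i}xr\,d\mu=\lambda'e_i$.
Summing over cells yields $\ip r1=0$, $\lambda=\lambda'$, $W'(q_i)=0$, and $W(q_i)=\lambda y_i$.
So \eqref{eq:kinked} holds, $\phi$ is critical, and $\Loss(\phi)=\lambda^2\Phi>0$.
\end{proof}


\subsection{Critical points with constant realization}

\begin{lemma}
\label{lem:const}
A critical point as in case {\rm(a)} is a local minimum if and only if all its neurons are trapped.
\end{lemma}

\begin{proof}
Let $m$ be the mean of $\mu$, so that $r=-\alpha(x-m)$, and set
\[
 I(w',b')=\int(x-m)\,\sigma(w'x+b')\,d\mu .
\]
This is zero for a dead neuron.
Otherwise it has the sign of $w'$, because for $w'\neq0$ the function $\sigma(w'x+b')$ is monotone and non-constant on $\Omega$.
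If all neurons are trapped, then every $\psi=(w',b',v',c')$ near $\phi$ satisfies
\[
 \Loss(\psi)-\Loss(\phi)\ge2\ip{r}{f_\psi-f_\phi}=-2\alpha\sum_jv_j'I(w_j',b_j')\ge0 .
\]

Suppose the $j^{th}$ neuron is not trapped.
Then it is the limit of neurons $(w^k,b^k,v^k)$, $k\in\N$, that are not dead and satisfy $\alpha v^kw^k>0$.
For a dead neuron, this is the definition.
For an idle neuron that is not dead, take $(1/k,\,b_j-m/k,\,\alpha/k)$.
Write $z^k(x)=w^kx+b^k$ and $I_k=|I(w^k,b^k)|>0$.
Replacing the $j^{th}$ neuron by $(w^k,b^k,v^k)$ changes the loss by
\begin{equation}
\label{eq:change}
 -2|\alpha v^k|\,I_k+|v^k|^2\|\sigma(z^k)\|^2 .
\end{equation}
If $v_j=0$, we make this negative by decreasing $|v^k|$.
If $v_j\ne0$, the neuron is dead.
Choose $\delta>0$ with $[m-\delta,m+\delta]\subseteq\Omega$.
For large $k$, we have $z^k<0$ on this interval.
On $\Omega\cap\{z^k>0\}$, the function $x-m$ therefore has constant sign and $|x-m|\ge\delta$.
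On this set, $z^k\le z^k-z_j\le\epsilon_k|x-m|$ with $\epsilon_k\to0$.
Hence $\|\sigma(z^k)\|^2\le\epsilon_kI_k$, and \eqref{eq:change} is negative for large $k$.
\end{proof}


\subsection{Critical points with non-constant realization}

Let $\phi$ be as in case (b), so that $r=\lambda R$, and keep its dead and idle neurons fixed.
For $j\in K_i$, we use the smooth local coordinates $t_j$, $a_j=(1-\gamma)v_j|w_j|$, and $|w_j|$.
The neuron contributes $a_j\vartheta_j(x-t_j)$ to the realization, where $\vartheta_j(x)=\sigma(s_ix)/(1-\gamma)$ differs from $\max\{x,0\}$ by a linear function.
In particular, $\Loss$ depends only on $(c,a,t)$.
At $\phi$, define
\[
 \omega_j=\frac{a_j}{\lambda\kappa_i}=\frac{v_jw_j}{\sum_{k\in K_i}v_kw_k},\qquad j\in K_i .
\]
These numbers sum to one over each $K_i$, and $\omega_j$ has the sign of $\alpha v_jw_j$ by \eqref{eq:weights}.
For a variation $\tau=(\tau_j)$ of the breakpoints, put $\bar\tau_i=\sum_{j\in K_i}\omega_j\tau_j$ and
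\begin{equation}
\label{eq:Q0}
 Q_0(\tau)=\bar\tau^T\big(D\Gamma^{-1}D-D\big)\bar\tau-\sum_{i=1}^nD_i\sum_{j\in K_i}\omega_j(\tau_j-\bar\tau_i)^2 .
\end{equation}
The second term accounts for separating neurons that share a breakpoint, a mechanism known from \cite{FA00}.

\begin{lemma}
\label{lem:hessian}
The loss is twice continuously differentiable in $(c,a,t)$ near $\phi$, and its Hessian at $\phi$ has as many negative eigenvalues as $Q_0$.
If every $K_i$ has one element and $Q_0$ is positive definite, then so is the Hessian.
\end{lemma}

\begin{proof}
The loss is a polynomial in $(c,a,t)$ and in integrals of the forms
\[
 \int x^p\max\{x-t_j,0\}\,d\mu\quad(p\in\{0,1\}),\qquad \int\max\{x-t_j,0\}\max\{x-t_k,0\}\,d\mu .
\]
These are twice continuously differentiable because $\rho$ is continuous on $\Omega$.
We expand
\[
 \Loss(\psi)-\Loss(\phi)=\|f_\psi-f_\phi\|^2+2\ip r{f_\psi-f_\phi}
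\]
using \eqref{eq:W}, $W'(q_i)=0$, and $W''(q_i)=\lambda\rho_iR_i$.
Half the Hessian in the direction $(\dot c,\dot a,\tau)$ is
\[
 Q=\|u\|^2-\lambda^2\sum_{i=1}^nD_i\sum_{j\in K_i}\omega_j\tau_j^2,\qquad
 u=\dot c+\sum_j\big(\dot a_j\vartheta_j(\cdot-t_j)-a_j\tau_j\vartheta_j'(\cdot-t_j)\big)\in\mathcal P .
\]

Let $\mathcal C\subseteq\mathcal P$ be the $(n+2)$-dimensional space of continuous functions, which is the common kernel of the $\Lambda_i$.
Decompose $u=u_1+u_2$ with $u_1\in\mathcal C$ and $u_2\perp\mathcal C$.
Then $u_2$ lies in the span of the Riesz representatives of the $\Lambda_i$, and
\[
 \Lambda_i(u_2)=\Lambda_i(u)=-\rho_iR_i\sum_{j\in K_i}a_j\tau_j=\lambda D_i\bar\tau_i .
\]
Therefore $\|u_2\|^2=\lambda^2\bar\tau^TD\Gamma^{-1}D\bar\tau$, and
\[
 Q=\|u_1\|^2+\lambda^2Q_0(\tau).
\]
The functions $1$ and $\vartheta_j(\cdot-t_j)$ span a space $\mathcal C_0\subseteq\mathcal C$ of dimension $n+1$.
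By \eqref{eq:W}, both $\mathcal C_0$ and $u$ are orthogonal to the non-zero function $r\in\mathcal C$.
So $\mathcal C_0=\mathcal C\cap r^\perp$ and $u_1\in\mathcal C_0$.
Consequently, we can choose $(\dot c,\dot a)$ as a linear function of $\tau$ such that $u_1=0$.
Together with $Q\ge\lambda^2Q_0$, this proves the claim on negative eigenvalues.

If $Q_0$ is positive definite and $Q\le0$, then $\tau=0$ and $u=0$.
If every $K_i$ has one element, this forces $(\dot c,\dot a)=0$.
\end{proof}


\subsection{Consequences of log-concavity}

The following inequality for a single cell is the main estimate of this section.
It will control the row sums of $\Gamma-D$.

\begin{lemma}
\label{lem:cell}
Let $\mu$ be log-concave, let $C=(s,t)$ with $T_0\le s<t<T_1$, and define $M,m,S$ for $C$ as for the cells above.
Set
\[
 \pi(x)=\frac{(x-m)^2}{S}+\frac{x-m}{M(t-m)} .
\]
Then $\pi(s)>0$ if $s$ is finite, and the limit $(\pi\rho)(s+)$ exists in $[0,\infty)$.
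If $k\in\R$ and $(\log\rho)'\ge k$ almost everywhere on $C$, then
\begin{equation}
\label{eq:cell}
 (\pi\rho)(t)-(\pi\rho)(s+)-\frac1{t-m}\ge k,
\end{equation}
with equality only if $(\log\rho)'=k$ almost everywhere on $C$.
\end{lemma}

\begin{proof}
Let $Y$ be distributed as $x-m$ under $\mu$ conditioned on $C$, and put $h=t-m$ and $V=\E[Y^2]=S/M$.
The zeros of $\pi$ are $m-V/h$ and $m$.
If $s$ is finite, then $\E[(Y+m-s)(h-Y)]>0$ gives the Bhatia--Davis inequality $V<(m-s)h$; see \cite{BD00}.
Thus both zeros lie in $C$, and $\pi(s)>0$ if $s$ is finite.
The limit $(\pi\rho)(s+)$ exists because $\rho$ is bounded, monotone near $s$, and exponentially decaying.

We claim that
\begin{equation}
\label{eq:partial}
 \int_s^z\pi\,d\mu>0\qquad\text{for all }z\in(s,t].
\end{equation}
Since $\pi$ is negative only between its zeros, it suffices to treat $z=m$.
Let $Y_+$ and $Y_-$ be the positive and negative parts of $Y$, and write $V_\pm=\E[Y_\pm^2]$, $P=\E[Y_+]=\E[Y_-]$, and $p=\mathbb P(Y<0)$.
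Then $V_+\le hP$, $P^2\le pV_-$, and $P<h(1-p)$.
Hence
\[
 PV_+\le hP^2\le hpV_-<(h-P)V_- ,
\]
that is, $PV<hV_-$.
So $\int_s^m\pi\,d\mu=V_-/V-P/h>0$, which proves \eqref{eq:partial}.

Let $\psi$ be the right derivative of $\log\rho$.
We have $\int_C\pi\,d\mu=1$ and $\int_C\pi'\,d\mu=1/h$, and $\rho$ is locally Lipschitz continuous on $\Omega$.
Integration by parts shows that the left side of \eqref{eq:cell} minus $k$ equals
\[
 \int_C(\psi-k)\,\pi\,d\mu=\int_0^\infty\int_{C\cap\{\psi>k+\theta\}}\pi\,d\mu\,d\theta .
\]
Here the integral on the left converges absolutely, since its integrand is non-negative near $s$ and the boundary term has a finite limit.
As $\psi$ is non-increasing, each set $C\cap\{\psi>k+\theta\}$ is empty or an interval with left endpoint $s$.
Now \eqref{eq:partial} gives both the inequality and the statement about equality.
\end{proof}

\begin{lemma}
\label{lem:definite}
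If $\mu$ is log-concave, then $\Gamma-D$ is positive definite for every balanced partition.
\end{lemma}

\begin{proof}
Let $\varsigma_i$ be the sum of the $i^{th}$ row of $\Gamma-D$.
By \eqref{eq:D} and \eqref{eq:Gamma},
\begin{align*}
 \frac{\varsigma_i}{\rho_iR_i^2}
 &=\Big[\rho_iG_{i-1}(q_i,q_i)-\rho_{i-1}\frac{R_{i-1}}{R_i}G_{i-1}(q_{i-1},q_i)-\frac1{q_i-m_{i-1}}\Big]\\
 &\quad+\Big[\rho_iG_i(q_i,q_i)-\rho_{i+1}\frac{R_{i+1}}{R_i}G_i(q_i,q_{i+1})-\frac1{m_i-q_i}\Big],
\end{align*}
where the terms containing $\rho_0$ or $\rho_{n+1}$ are omitted.
For the cell $C_{i-1}$, the function in Lemma~\ref{lem:cell} is $\pi(x)=G_{i-1}(x,q_i)R(x)/R_i$.
For $i\ge2$, the first bracket is thus the left side of \eqref{eq:cell}, and $\Gamma_{i,i-1}=-\rho_iR_i^2(\pi\rho)(q_{i-1})<0$.
For $i=1$, it exceeds the left side of \eqref{eq:cell} by $(\pi\rho)(T_0+)\ge0$.

Let $k_i$ be the right derivative of $\log\rho$ at $q_i$.
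By Lemma~\ref{lem:cell}, the first bracket is at least $k_i$.
By the same lemma after the reflection $x\mapsto-x$, the second bracket is at least $-k_i$.
So $\varsigma_i\ge0$.

Suppose that all $\varsigma_i$ vanish.
Then $(\log\rho)'=k_i$ almost everywhere on $C_{i-1}\cup C_i$ for every $i$, so $\log\rho$ is affine on $\Omega$.
Since $\rho$ is integrable, $\Omega$ has a finite endpoint, and $\rho$ has a positive limit there.
If this endpoint is $T_0$, then $(\pi\rho)(T_0+)>0$ and $\varsigma_1>0$.
If it is $T_1$, then likewise $\varsigma_n>0$.
This contradiction shows that some $\varsigma_i$ is positive.
Hence
\[
 \tau^T(\Gamma-D)\tau=\sum_{i=1}^n\varsigma_i\tau_i^2+\sum_{i=1}^{n-1}|\Gamma_{i,i+1}|(\tau_i-\tau_{i+1})^2
\]
is positive for every non-zero $\tau\in\R^n$.
\end{proof}

\begin{lemma}
\label{lem:unique}
If $\mu$ is log-concave, then item \eqref{it:unique} of Theorem~\ref{thm:main} holds.
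\end{lemma}

\begin{proof}
We parametrize partitions by $p_i=\mu((T_0,q_i))$, ranging over $\Delta=\{0<p_1<\dots<p_n<1\}$.
The $q_i$ are continuously differentiable functions of the $p_i$.
Since $S_i\le\int_{C_i}x^2d\mu$ tends to zero with $M_i$, the sublevel sets of $\Phi$ in $\Delta$ are compact.
In particular, $\Phi$ has a minimizer.

Under a variation $\dot p_i=\rho(q_i)\dot q_i$, we have
\[
 \dot m_i=\frac{(q_{i+1}-m_i)\dot p_{i+1}-(q_i-m_i)\dot p_i}{M_i},\qquad
 \dot S_i=(q_{i+1}-m_i)^2\dot p_{i+1}-(q_i-m_i)^2\dot p_i ,
\]
where terms containing $\dot p_0$ or $\dot p_{n+1}$ are omitted.
It follows that
\[
 \frac{\partial\Phi}{\partial p_i}=R(q_i+)^2-R(q_i-)^2 .
\]
So $\Phi$ is twice continuously differentiable.
Both $R(q_i+)$ and $R(q_i-)$ have the sign $-s_i$, so the critical points of $\Phi$ are exactly the balanced partitions.

At a balanced partition, the affine function $e_i(x-m_i)/S_i$ varies at the rate
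\[
 R_iG_i(x,q_i)\dot p_i-R_{i+1}G_i(x,q_{i+1})\dot p_{i+1}.
\]
Adding the contribution $\kappa_i\dot q_i$ from the moving point of evaluation, we see that $R(q_i+)-R(q_i-)$ varies at the rate $((\Gamma-D)\dot q)_i/(\rho_iR_i)$.
The Hessian of $\Phi$ in the direction $\dot p$ is therefore $2\dot q^T(\Gamma-D)\dot q$.
By Lemma~\ref{lem:definite}, every critical point of $\Phi$ is a non-degenerate local minimum.

Each trajectory of $-\nabla\Phi$ stays in a compact set, accumulates at a critical point, and hence converges to it.
The basins of attraction of the critical points are open and disjoint, and they cover the connected set $\Delta$.
So there is only one critical point.
\end{proof}


\subsection{Completion of the proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Items \eqref{it:basic}--\eqref{it:real} are contained in Lemmas~\ref{lem:diff}, \ref{lem:form}, and \ref{lem:unique}.
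By Lemma~\ref{lem:definite}, the matrix $D\Gamma^{-1}D-D=D(\Gamma^{-1}-D^{-1})D$ is negative definite.
The two terms in \eqref{eq:Q0} depend on the independent variables $\bar\tau$ and $(\tau_j-\bar\tau_i)_{i,\,j\in K_i}$, respectively.
Replacing $D\Gamma^{-1}D-D$ by $-D$ therefore does not change the number of negative eigenvalues of $Q_0$.
The resulting form is $-\sum_iD_i\sum_{j\in K_i}\omega_j\tau_j^2$.
It has one negative eigenvalue for every $j$ with $\omega_j>0$, and each $K_i$ contains such a $j$.
With Lemma~\ref{lem:hessian}, this proves \eqref{it:index}.
In particular, no critical point in case (b) is a local minimum, and \eqref{it:min} follows from \eqref{it:basic} and Lemma~\ref{lem:const}.
\end{proof}


\section{From scalar input to Gaussian input of any dimension}
\label{sec:gauss}

In higher dimensions, the hyperplanes on which the neurons switch may cross, and the argument with cells is not available.
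Instead, we show that almost every restriction of a local minimum to a line in the direction of the target is a critical point of the scalar problem.
The classification then leaves the breakpoints no room to vary from line to line.

\begin{theorem}
\label{thm:gauss}
Let $d,N\in\N$ and $\gamma\in[0,1)$.
Then the following hold:
\begin{enumerate}[\rm (I)]\itemsep=0em
\item If $\mu$ is a non-degenerate Gaussian distribution, then every local minimum of $\Loss$ has loss zero.
\item Suppose that $\mu$ is the product of a log-concave distribution $\nu$ on $\R$ and the standard Gaussian distribution on $\R^{d-1}$, and that $\ell$ depends only on the first coordinate.
Then all neurons of a non-global local minimum are dead.
If $\gamma>0$ or if $\nu$ has support $\R$, then every local minimum has loss zero.
\end{enumerate}
\end{theorem}

We use two standard facts.
The first is the strong minimum principle: if a smooth solution of the heat equation has a local minimum at $(u_0,s_0)$, where $s$ denotes time, then it is constant in a neighborhood of $(u_0,s_0)$ intersected with $\{s\le s_0\}$; see \cite[Section 2.3.3]{Eva10}.
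The second concerns a standard Gaussian vector $Y$ and a measurable function $h$ of polynomial growth: if $\E[h(u+Y)]=0$ for all $u$ near $0$, then $h=0$ almost everywhere.
Indeed, differentiating $\E[h(Y)e^{u\cdot Y}]=0$ at $u=0$ shows that $h$ is orthogonal to all polynomials, and these are dense in the Gaussian $L^2$-space.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
An invertible affine change of the input acts on networks by a linear isomorphism.
Thus (I) is a special case of (II).
By Theorem~\ref{thm:main}, we may assume $d\ge2$.
Write the input as $(x,y)\in\R\times\R^{d-1}$ and, accordingly, $w_j=(w_j^1,w_j')$.
Let $\Loss_1$ and $\Grad_1$ be the loss and the generalized gradient for scalar input with distribution $\nu$.
Let $\phi^y$ be the scalar network with neurons $(w_j^1,\,b_j+w_j'\cdot y,\,v_j)$ and outer bias $c$.

Suppose $\phi$ is a local minimum with $\Loss(\phi)>0$.
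For $u\in\R^{d-1}$ and $s>0$, let $\phi_{u,s}$ be obtained from $\phi$ by replacing each $z_j(x,y)$ with $z_j(x,u+\sqrt s\,y)$.
Since $\ell$ does not depend on $y$,
\[
 U(u,s):=\Loss(\phi_{u,s})=\E\big[\Loss_1(\phi^{u+\sqrt sY})\big].
\]
The function $y\mapsto\Loss_1(\phi^y)$ is continuous and grows at most quadratically.
So $U$ is smooth and solves $\partial_sU=\frac12\Delta_uU$.
It has a local minimum at $(0,1)$, and hence $U(u,1)=\Loss(\phi)$ for small $u$.
For small $u$, the network $\phi_{u,1}$ is then itself a local minimum, and $\Grad(\phi_{u,1})=0$ by Lemma~\ref{lem:diff}.
By \eqref{eq:grad} and Fubini's theorem, the components of $\Grad(\phi_{u,1})$ belonging to $w_j^1,b_j,v_j,c$ form the vector $\E[\Grad_1(\phi^{u+Y})]$.
The second fact above now gives
\[
 \Loss_1(\phi^y)=\Loss(\phi)>0\quad\text{and}\quad\Grad_1(\phi^y)=0\qquad\text{for almost every }y .
\]
By Theorem~\ref{thm:main}, there is a finite set $F$ such that, for almost every $y$, each neuron of $\phi^y$ is dead, is idle, or has its breakpoint in $F$.

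Suppose $w_j'\ne0$.
If $w_j^1\ne0$, then the breakpoint of the $j^{th}$ neuron of $\phi^y$ is a non-constant affine function of $y$.
For a set of $y$ of positive measure, this neuron is then kinked with breakpoint outside $F$, which is impossible.
So $w_j^1=0$.
For $y$ in the half-space $\{b_j+w_j'\cdot y>0\}$, the neuron is not dead and has no breakpoint, so $v_j=0$.
We have shown that, at every local minimum with positive loss,
\[
 w_j'\ne0\quad\Longrightarrow\quad w_j^1=0=v_j .
\]
But if $v_j=0$, then a small change of $w_j^1$ produces another local minimum with the same loss, which would violate this implication.
Hence $w_j'=0$ for all $j$.
It follows that $\phi^0$ is a local minimum of $\Loss_1$ with positive loss, and Theorem~\ref{thm:main}.\eqref{it:min} completes the proof.
\end{proof}


\section{Non-global local minima without dead neurons}
\label{sec:counter}

We now show that log-concavity cannot be removed from Theorem~\ref{thm:main}, and that it cannot replace the Gaussian assumption in Theorem~\ref{thm:gauss}.

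\subsection{Scalar input without log-concavity}

An arbitrarily small change of the distribution in total variation can stabilize any of the non-constant realizations of saddle points.

\begin{proposition}
\label{prop:counter}
Let $\mu$ and $\phi$ be as in case {\rm(b)} of Theorem~\ref{thm:main} with $N=n$, and let $\epsilon>0$.
Then there is a positive continuous probability density $\tilde\rho$ on $\Omega$ with $\int|\tilde\rho-\rho|\,dx<\epsilon$ for which $\phi$ is a non-global local minimum.
\end{proposition}

\begin{proof}
For small $\delta>0$, multiply $\rho$ by $1-(1-\delta)\sum_{i=1}^n\max\{1-|x-q_i|/\delta,0\}$.
This changes the moments of order $0$, $1$, and $2$ of each cell by $O(\delta)$.
In each cell, fix a non-zero, non-negative continuous function with compact support.
Adding its product with a suitable quadratic polynomial, whose coefficients are $O(\delta)$, restores the three moments.
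For small $\delta$, we obtain a positive continuous probability density $\tilde\rho$ with $\int|\tilde\rho-\rho|\,dx=O(\delta)$, with the same numbers $M_i,m_i,S_i$, and with $\tilde\rho(q_i)=\delta\rho_i$.

By Lemma~\ref{lem:form}, $\phi$ remains a critical point with positive loss.
The matrices $D$ and $\Gamma$ become $\delta D$ and $\delta^2\Gamma$.
So $Q_0$ becomes $\tau^T(D\Gamma^{-1}D-\delta D)\tau$, which is positive definite for small $\delta$.
By Lemma~\ref{lem:hessian}, $\phi$ is a local minimum.
\end{proof}


\subsection{Uniform input on a cross-polytope}

\begin{theorem}
\label{thm:counter}
There is $d_0\in\N$ with the following property.
Let $d\ge d_0$, $N=d$, and $\gamma\in[0,1)$, let $\mu$ be the uniform distribution on $\Omega=\{x\in\R^d\colon|x_1|+\dots+|x_d|<1\}$, and let $\ell(x)=x_1+\dots+x_d$.
Then $\Loss$ has a non-global local minimum all of whose neurons are kinked and satisfy $v_j>0$.
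\end{theorem}

The idea is that $\mu$ is concentrated near the boundary of $\Omega$, where $\sum_j\sigma(x_j)$ agrees with an affine function.
We will enclose a rescaled version of this network in a region on which the loss is positive and attains its minimum away from the boundary.
Apart from Section~\ref{sec:notation}, the notation of the previous sections is no longer in force.

Put $\kappa=(1+\gamma)/(1-\gamma)\ge1$, so that $\sigma(z)=\frac{1-\gamma}2(|z|+\kappa z)$.
Let $\one=(1,\dots,1)^T$ and $J=(\one\one^T-I)/(d-1)$, and let $|\cdot|$ denote the Euclidean norm of vectors and the Frobenius norm of matrices.
We consider the networks
\begin{equation}
\label{eq:chart}
 z_j(x)=x_j+\sum_kA_{jk}x_k+\frac{\theta_j}{d+1},\qquad v_j=\frac{2\lambda(1+a_j)}{1+\gamma},\qquad A=tJ+B .
\end{equation}
Here $\lambda>0$, $t,c\in\R$, and $a,\theta\in\R^d$ with $\sum_ja_j=0$, and $B$ is a matrix with zero diagonal whose entries sum to zero.
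These are coordinates on the set of networks with $(w_j)_j=1$ for all $j$ and $\sum_jv_j>0$.
Every network close to this set is brought into it by dividing $(w_j,b_j)$ by $(w_j)_j$ and multiplying $v_j$ by $(w_j)_j$.
This operation is continuous and preserves the realization.
Thus a local minimum in the coordinates \eqref{eq:chart} is a local minimum of $\Loss$.

From now on, assume
\[
 t\in[0,1],\qquad \lambda\in[\tfrac13,2],\qquad \epsilon:=\big(|a|^2+|\theta|^2+|B|^2\big)^{1/2}\le1 .
\]
Then $|A|=O(1)$.
All constants in $O(\cdot)$ are absolute, and $o(1)$ denotes a quantity bounded by a null sequence depending only on $d$.
In particular, all estimates are uniform in $\gamma$ and $c$.

We use the standard representation of $\mu$ by independent variables; cf.\ \cite{SZ90}.
Let $\xi_0$ be standard exponential, let $\xi_1,\dots,\xi_d$ have density $\frac12e^{-|x|}$, all independent, and set
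\[
 T=\xi_0+\sum_{j=1}^d|\xi_j|,\qquad X=(\xi_1,\dots,\xi_d)/T .
\]
The pair $(X,T)$ has the density $(x,s)\mapsto2^{-d}s^de^{-s}$ on $\Omega\times(0,\infty)$.
So $X$ has distribution $\mu$ and is independent of $T$.
Norms and inner products of random variables are those of $L^2$ unless indicated otherwise, and sums run from $1$ to $d$.
Define
\[
 Z=\frac{\kappa}{\lambda}\,T\,r(X),\qquad \mathcal E=\lambda^2\|Z\|^2=\kappa^2\,\E[T^2]\,\Loss(\phi).
\]
Finally, let $s_j=\sign(\xi_j)$, $U_j=\xi_j/\sqrt2$, and $V_j=\sqrt2s_j-U_j$.
The variables $U_j$ and $V_j$ are odd functions of $\xi_j$ with $\E[U_j^2]=\E[V_j^2]=1$ and $\E[U_jV_j]=0$.
Hence
\begin{equation}
\label{eq:system}
 U_j,\qquad V_j,\qquad V_jU_k\quad(j\ne k),\qquad U_jU_k\quad(j<k)
\end{equation}
form an orthonormal system, which is orthogonal to all functions of $(\xi_0,|\xi_1|,\dots,|\xi_d|)$.

\begin{lemma}
\label{lem:expansion}
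We have
\begin{equation}
\label{eq:expansion}
\begin{split}
 Z={}&-\xi_0+\sum_ja_j|\xi_j|+\frac1{\sqrt2}\sum_j\theta_jV_j+\sum_{j,k}A_{jk}V_jU_k+\sum_{j,k}(A+A^TA)_{jk}U_jU_k\\
 &+\frac12|\theta|^2+\sum_k\zeta_kU_k+\tilde c\,T+H+H',
\end{split}
\end{equation}
where the number $\tilde c-\kappa c/\lambda$ does not depend on $c$,
\[
 \zeta=\sqrt2\,\kappa\big((I+A^T)(\one+a)-\lambda^{-1}\one\big)+\theta/\sqrt2+\sqrt2A^T\theta ,
\]
$\|H\|=O(\epsilon^{3/2})+o(1)$, and $\|H'\|=O(\epsilon^3)+o(1)$.
Moreover, let $\Pi_j$ be the identity minus the expectation with respect to $\xi_j$ alone.
If $\|\Pi_j\chi\|=O(d^{-1/2})$ for $1\le j\le d$, then $\ip H\chi=o(1)$.
\end{lemma}

\begin{proof}
Put $h_j=\sum_kA_{jk}\xi_k+\theta_j$, which is independent of $\xi_j$, and $\tau=T/(d+1)-1$.
By the homogeneity of $\sigma$,
\begin{equation}
\label{eq:Zexact}
 Z=\sum_j(1+a_j)|\xi_j+h_j+\theta_j\tau|+\kappa\sum_k\big((I+A^T)(\one+a)-\lambda^{-1}\one\big)_k\xi_k+(\tilde c-1)T
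\end{equation}
with $\tilde c=1+\kappa c/\lambda+\kappa\sum_j(1+a_j)\theta_j/(d+1)$.
We measure the size of the perturbation of the $j^{th}$ neuron by
\[
 n_j=d^{-1/2}+\Big(a_j^2+\theta_j^2+\sum_kB_{jk}^2\Big)^{1/2}.
\]
Then $\sum_jn_j^3=O(\epsilon^3)+o(1)$ and $\sum_jn_j^p=O(d^{1-p/2})$ for $p\in[1,2]$.
Expanding even moments of sums of independent variables gives $\|h_j\|_{L^6}=O(n_j)$ and $\|\tau\|_{L^4}=O(d^{-1/2})$.

First, we remove $\tau$ from \eqref{eq:Zexact}.
The variable $|\xi_j+h_j+\theta_j\tau|-|\xi_j+h_j|-s_j\theta_j\tau$ is bounded in absolute value by $2|\theta_j\tau|$, and it vanishes unless $|\xi_j|\le|h_j|+|\theta_j\tau|$.
Comparing both sides with $n_j^{1/2}$ and using Markov's inequality, we see that this event has probability $O(n_j^{1/2})$.
By H\"older's inequality, the norms of these variables sum to $O(d^{-1/2}\sum_jn_j^{9/8})=O(d^{-1/16})$.
The signs $s_j$ are independent of each other and of $\tau$, so $\|\tau\sum_j(1+a_j)\theta_js_j\|=O(d^{-1/2})$.
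Thus, deleting $\theta_j\tau$ from \eqref{eq:Zexact} causes an error of norm $o(1)$.

Next, let $\varphi(h)=\E|\xi_1+h|-1=|h|+e^{-|h|}-1$.
It satisfies $|\varphi(h)-h^2/2|\le|h|^3/6$ and $|\varphi'(h)|\le\min\{1,|h|\}$.
Define
\[
 F_j(h)=(1+a_j)\big(|\xi_j+h|-|\xi_j|-\varphi(h)\big)-s_jh,\qquad \eta_j=F_j(h_j),\qquad H=\sum_j\eta_j .
\]
Since $\|(1+a_j)\varphi(h_j)-h_j^2/2\|=O(n_j^3)$, we have
\[
 \sum_j(1+a_j)|\xi_j+h_j|=T-\xi_0+\sum_ja_j|\xi_j|+\sum_j\Big(s_jh_j+\frac12h_j^2\Big)+H
\]
up to an error of norm $O(\epsilon^3)+o(1)$.
Substituting $s_j=(U_j+V_j)/\sqrt2$ and $h_j=\sqrt2\sum_kA_{jk}U_k+\theta_j$ yields \eqref{eq:expansion}, where $H'$ collects the two errors.

It remains to estimate $H$.
We have $F_j(0)=0$ and, for $h\neq-\xi_j$,
\[
 F_j'(h)=(1+a_j)\big(\sign(\xi_j+h)-s_j-\varphi'(h)\big)+a_js_j .
\]
For fixed $h$, it follows that $\E[F_j'(h)^2]=O(|h|+a_j^2)$ and $\E[F_j(h)^2]=O(|h|^3+a_j^2h^2)$.
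Also, $\E[F_j(h)]=0$.
As $h_j$ is independent of $\xi_j$, we obtain $\Pi_j\eta_j=\eta_j$ and $\|\eta_j\|^2=O(n_j^3)$.
The Poincar\'e inequality for the two-sided exponential distribution states that $\mathrm{Var}(f(\xi_1))\le4\E[f'(\xi_1)^2]$ for Lipschitz continuous $f$; see \cite{BL97}.
It gives
\[
 \sum_{k\ne j}\|\Pi_k\eta_j\|^2\le4\sum_kA_{jk}^2\,\E[F_j'(h_j)^2]=O(n_j^3).
\]
The $\Pi_j$ are commuting orthogonal projections, so
\[
 \|H\|^2=\sum_{j,k}\ip{\Pi_k\eta_j}{\Pi_j\eta_k}\le\sum_{j,k}\|\Pi_k\eta_j\|^2=O(\epsilon^3)+o(1).
\]
Lastly, for $\chi$ as in the statement, $\ip H\chi=\sum_j\ip{\eta_j}{\Pi_j\chi}=O(d^{-1/2}\sum_jn_j^{3/2})=O(d^{-1/4})$.
\end{proof}

The expansion gives a lower bound for the loss that grows quadratically in $\epsilon$ and is asymptotically attained at $\epsilon=0$.

\begin{lemma}
\label{lem:bounds}
Let $P(t)=1+t^2+2(t+t^2)^2$.
There is an absolute constant $\epsilon_0\in(0,1)$ such that the following hold:
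\begin{enumerate}[\rm (i)]\itemsep=0em
\item If $\epsilon\le\epsilon_0$, then $\|Z\|^2\ge P(t)+\epsilon^2/4-o(1)$.
\item We have $|1+t-\lambda^{-1}|=O\big(d^{-1/2}(1+\|Z\|)\big)$.
\item If $\epsilon=0$ and $\lambda=1/(1+t)$, then $\|Z\|^2=P(t)+o(1)$ for a suitable $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the centered variables
\begin{align*}
 \chi_0&=\frac1d\sum_j|\xi_j|-\xi_0, & \chi_1&=\sum_{j,k}J_{jk}V_jU_k,\\
 \chi_2&=\frac1{\sqrt2}\sum_{j,k}J_{jk}U_jU_k, & \chi_3&=\sum_ja_j|\xi_j|+\frac1{\sqrt2}\sum_j\theta_jV_j+\sum_{j,k}B_{jk}V_jU_k .
\end{align*}
By \eqref{eq:system}, and because the entries of $a$ and of $B$ sum to zero, they are orthogonal to each other, to $T$, and to all $U_k$.
For $i\le2$, we have $\|\chi_i\|=1+o(1)$ and $\|\Pi_j\chi_i\|=O(d^{-1/2})$.
Furthermore, $\epsilon^2/2\le\|\chi_3\|^2\le\epsilon^2$.

We test \eqref{eq:expansion} against these variables.
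The diagonal part $\sum_k(A^TA)_{kk}U_k^2$ is orthogonal to $\chi_1$ and $\chi_2$, and its inner product with $\chi_0$ is $O(|A|^2/d)$.
Its inner product with $\chi_3$ is $O(\sum_k|a_k|(A^TA)_{kk})$, which is $O(\epsilon^3)+o(1)$ because $(A^TA)_{kk}\le2/(d-1)+2\sum_jB_{jk}^2$.
Since $\one^TA\one=td$, we have $|A\one|^2\ge t^2d$ and
\[
 \sum_{j,k}A_{jk}J_{jk}=t+o(1),\qquad \sum_{j,k}(A^TA)_{jk}J_{jk}=\frac{|A\one|^2-|A|^2}{d-1}\ge t^2-o(1).
\]
Lemma~\ref{lem:expansion} therefore yields, up to errors $O(\epsilon^{5/2})+o(1)$,
\[
 \ip Z{\chi_0}=1,\qquad \ip Z{\chi_1}=t,\qquad \ip Z{\chi_2}\ge\sqrt2(t+t^2),\qquad \ip Z{\chi_3}=\|\chi_3\|^2 .
\]
For $\chi=\chi_0+t\chi_1+\sqrt2(t+t^2)\chi_2+\chi_3$, we conclude that
\[
 \|Z\|^2\ge2\ip Z\chi-\|\chi\|^2\ge P(t)+\epsilon^2/2-O(\epsilon^{5/2})-o(1).
\]
This proves (i).

Testing against the unit vector $d^{-1/2}\sum_kU_k$ gives $d^{-1/2}|\sum_k\zeta_k|\le\|Z\|+O(1)$.
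On the other hand, $|A\one|=O(\sqrt d)$ and $\kappa\ge1$ imply
\[
 \sum_k\zeta_k=\sqrt2\,\kappa\big(d(1+t-\lambda^{-1})+O(\sqrt d)\big).
\]
This proves (ii).

In the situation of (iii), we have $\zeta=0$ and $\chi_3=0$.
Choose $c$ such that $\tilde c=(1-t^2)/(d+1)$.
Note that $J^2=\frac{d-2}{d-1}J+\frac1{d-1}I$ and that $\frac1{d-1}\sum_kU_k^2$, $\frac1d\sum_j|\xi_j|$, and $T/(d+1)$ all differ from $1$ by $o(1)$ in norm.
So \eqref{eq:expansion} gives $\|Z-\chi\|=o(1)$, and $\|\chi\|^2=P(t)+o(1)$.
\end{proof}


\subsection{Completion of the proof of Theorem \ref{thm:counter}}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
The function
\[
 \Psi(t)=\frac{P(t)}{(1+t)^2}=\frac{1+t^2}{(1+t)^2}+2t^2
\]
satisfies $\Psi(0)=1$, $\Psi(1)=5/2$, and $\Psi(1/4)=161/200$.
Its minimum $\Psi_*$ over $[0,1]$ therefore lies in $(0,1)$.
Consider the region
\[
 \mathcal U=\big\{t\in[0,1],\ \lambda\in[\tfrac13,2],\ \epsilon\le\epsilon_0,\ c\in\R\big\}.
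\]
The loss is continuous and tends to infinity on $\mathcal U$ as $|c|\to\infty$, so it has a minimizer $\phi$ on $\mathcal U$.
By Lemma~\ref{lem:bounds}.(iii), we have $\mathcal E\le\Psi_*+o(1)$ at $\phi$.
For large $d$, this implies $\|Z\|\le3$, and Lemma~\ref{lem:bounds}.(ii) gives $\lambda=1/(1+t)+o(1)$.
In particular, $\lambda\notin\{\frac13,2\}$.
Lemma~\ref{lem:bounds}.(i) now yields
\[
 \Psi(t)+\frac{\epsilon^2}{36}-o(1)\le\mathcal E\le\Psi_*+o(1).
\]
Once $d$ exceeds an absolute constant, this excludes $t\in\{0,1\}$ and $\epsilon=\epsilon_0$, and it shows $\mathcal E>0$.
So $\phi$ is an interior point of $\mathcal U$ and hence a local minimum of $\Loss$.
It is not global because $\inf\Loss=0$.
Finally, $|a_j|<1$ gives $v_j>0$, and $z_j$ takes the values $\pm1+\theta_j/(d+1)$ at the two vertices of $\Omega$ on the $j^{th}$ axis, so every neuron is kinked.
\end{proof}


\end{document}
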